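# A Cube-Root Law for the Training Time of Locally Private Smooth Convex Federated Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every user in federated learning (FL) has a finite lifetime privacy budget, the server cannot rely on its fastest users alone and must eventually wait for slow ones. We determine how long it must wait. We consider $K$ users with i.i.d. datasets and known latencies $\tau_1\le\dots\le\tau_K$, of whom at most $m$ are active at a time. Losses are convex, $1$-Lipschitz and $1$-smooth on the unit ball of $\mathbb R^d$, and each user requires $\epsilon$-local differential privacy over its lifetime, with $\epsilon\le1$. For a target excess risk $\alpha$, let $N=d/(\epsilon\alpha)^2$. When $d^2\ge K\alpha^{-50}$, we prove that the optimal training time is

$$\sup_{\alpha^{3/2}N\le s\le N}\Big(\frac Ns\Big)^{1/3}\tau_{\lceil s\rceil}+\frac1m\sum_{k\le\lceil N\rceil}\tau_k,$$

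up to factors polylogarithmic in $1/\alpha$ in the time and the risk. The upper bound holds in every dimension. It is attained by a synchronous selection scheme in which each selected user sends one bit, once. The converse allows arbitrary local computation, long messages, asynchrony and repeated participation.

## I. Introduction

Federated learning (FL) trains a model through repeated exchanges between a server and its users. Each exchange takes time, and some users are much slower than others. Each exchange also leaks information. Peleg *et al.* [1] observed that these costs interact: under a lifetime bound on local differential privacy (LDP), a fast user who is selected often becomes too noisy to help. Their scheme, PAUSE, splits each budget over a user's participations and selects users through a bandit reward that mixes latency, privacy and generalization. Its guarantee is a regret bound for that reward. This leaves open the question behind the reward: *given the latencies and the privacy budget, how soon can a given accuracy be reached?*

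Parts of this question are understood separately. Without privacy, user selection has been designed to reduce round latency [2] or a bound on the running time of federated averaging [3]. Optimal time complexities are known in oracle models where fast workers can be reused without limit [4]. With privacy but no time limit, order $N=d/(\epsilon\alpha)^2$ users are necessary and sufficient for excess risk $\alpha$ [5], [6]. Round lower bounds are known for protocols that only inspect losses near query points [7]. For general messages, Dagan and Feldman [8] ruled out one round and left multiple rounds open. Repeated participation adds a further difficulty, since it can make LDP protocols strictly stronger [9].

We answer the question for smooth convex losses, i.i.d. users, known latencies and $\epsilon\le1$. The answer is tight up to logarithmic factors when $d^2\ge K\alpha^{-50}$. Apart from the cap on concurrent users, it can be read as follows:

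> For every $R$ between $1$ and $\alpha^{-1/2}$, about $N/R^3$ users must be fast enough to complete $R$ round trips.

Most users can therefore be very slow. For example, if $\tau_k$ is proportional to $k$ and there is no cap, all of training takes polylogarithmically many round trips of the $N$th fastest user. The standard private accelerated method [10], [11] takes order $\alpha^{-1/2}$ such round trips.

Our scheme, *tiered extrapolated multilevel private optimization* (TEMPO), sorts users into latency tiers. Slow tiers report on a forecast of the optimizer's future path, and faster tiers correct the forecast. It builds on private gradient differences [12], multilevel estimators with delayed levels [13], [14], and proximal terms on several time scales [15], [16]. The new step is to make the proximal terms pay for the forecast errors of all tiers at once. The resulting exponent is the one that appears in acceleration with ball oracles [17].

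The converse needs more than a round bound combined with a sample bound. Fast users might follow a hard sequential instance coarsely, after which slow users could refine all its steps in one round. We construct an instance in which essentially *each* step costs either a slow round or nearly $d$ nats of information from fast users. The construction uses a chain split among machines [18], dead zones [19], losses with exponentially many pieces [20], and pointer chasing [21]. Its analysis conditions on auxiliary information, in the spirit of [22], [23]. The new ingredient is a cascade of random matrices, reused by all steps, which destroys coarse information about the next step.

Section II sets up the model. Section III presents TEMPO, Section IV states the converse, and Section V concludes. Proofs appear in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $s_+=\max(s,0)$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. The letter $c$ denotes positive absolute constants.

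## II. System Model and Preliminaries

### A. Preliminaries: Federated Learning

*1) Objective:* User $k\in\{1,\dots,K\}$ holds a dataset $\mathcal D_k$. The datasets are drawn independently from an unknown distribution $P$. A known loss $f$ is *admissible* if every $f(\cdot;\mathcal D)$ is convex and differentiable on $\mathbb B$, with

$$\|\nabla f(x;\mathcal D)\|\le1,\qquad\|\nabla f(x;\mathcal D)-\nabla f(y;\mathcal D)\|\le\|x-y\|.$$

Let $F(x)=\mathbb E_{\mathcal D\sim P}f(x;\mathcal D)$. The *excess risk* of an output $\hat x\in\mathbb B$ is $\mathbb EF(\hat x)-\min_{\mathbb B}F$.

*2) Communication Model:* The latencies $0<\tau_1\le\dots\le\tau_K$ are known, and we put $\tau_k=\infty$ for $k>K$. The server may send a request to an idle user $k$ at any time. The user is then busy for time $\tau_k$, after which its reply arrives. At most $m$ users are busy at once.

The requests, their timing and the output are arbitrary functions of a public random seed and the replies received so far. A reply takes values in a countable set and is an arbitrary randomized function of the user's dataset and history. A protocol *finishes by time $t$* if all its replies arrive by time $t$.

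### B. Preliminaries: Local Differential Privacy

**Definition 1 (Lifetime $\epsilon$-LDP, cf. [9]).** A protocol is $\epsilon$-LDP if, for every seed, replacing one user's dataset changes the probability of any transcript by a factor of at most $e^\epsilon$.

This includes the summable budget schedules of [1], as well as protocols whose privacy does not follow from composition.

Call a partial transcript $\pi$ *closed* if, along with each request, it contains all replies that had arrived when that request was sent. Let $q_k(\pi|\mathcal D)$ be the probability that user $k$, holding $\mathcal D$, gives its listed replies to its listed requests. A closed $\pi$ that can occur has probability $\prod_kq_k(\pi|\mathcal D_k)$. Hence

$$q_k(\pi|\mathcal D)\le e^\epsilon q_k(\pi|\mathcal D')\quad\text{for all }\mathcal D,\mathcal D'.\tag{1}$$

### C. Problem Formulation

We seek the earliest time by which an $\epsilon$-LDP protocol can guarantee a given excess risk for every $P$. Throughout, $0<\epsilon\le1$, $0<\alpha\le1/16$ and $N=d/(\epsilon\alpha)^2$. Our results are expressed through

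$$T(\alpha)=\sup_{1\le r\le\alpha^{-1/2}}r\,\tau_{\lceil N/r^3\rceil}+\frac1m\sum_{k\le\lceil N\rceil}\tau_k.\tag{2}$$

Substituting $s=N/r^3$ gives the expression in the abstract. It is finite exactly when $K\ge N$.

## III. Tiered User Selection

### A. Tiers and Privacy Policy

Let $M=2^J$ be the largest power of two not exceeding $1/(4\sqrt\alpha)$. TEMPO takes $M$ steps and uses tiers $j=0,\dots,J$. Tier $j$ supplies

$$n_j=8^j\lceil180d/\epsilon^2\rceil$$

fresh users per step. Tier $0$ consists of the $Mn_0$ fastest users, tier $1$ of the next $Mn_1$, and so on. Tier $j$ divides the steps into $R_j=M/2^j$ consecutive *blocks* of length $2^j$. It is contacted only when one of its blocks begins.

Each user spends its whole budget on one vector $v$ with a public bound $\|v\|\le b$, using a public-coin form of the mechanism in [5]. The server supplies a uniform unit vector $\omega$, and the user replies with a sign $\sigma\in\{\pm1\}$ of mean $\tanh(\epsilon/2)\,(\|v\|/b)\operatorname{sign}\langle\omega,v\rangle$. This reply is $\epsilon$-LDP. The server forms

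$$\hat v=\frac{b\,\sigma\,\omega}{\tanh(\epsilon/2)\,\mathbb E|\omega_1|},$$

with $\hat v=0$ if $b=0$. Since $\mathbb E|\omega_1|\ge(2d)^{-1/2}$ and $\tanh(\epsilon/2)\ge0.46\epsilon$,

$$\mathbb E\hat v=v,\qquad\|\hat v\|^2\le10db^2/\epsilon^2.\tag{3}$$

### B. TEMPO Algorithm

The server computes points $z_1,\dots,z_M\in\mathbb B$ and their weighted averages

$$x_i=\frac1{A_i}\sum_{r\le i}rz_r,\qquad A_i=\frac{i(i+1)}2,$$

with $x_0=z_0=0$.

Suppose step $i$ lies in the tier-$j$ block $\{s+1,\dots,s+2^j\}$. Its *anchor* $u_{j,i}$ is the unweighted average of the $z_r$ over the preceding tier-$j$ block, or $0$ in the first block. Its *forecast* is

$$y_{j,i}=\frac{A_sx_s+(A_i-A_s)u_{j,i}}{A_i}\in\mathbb B.\tag{4}$$

This is the value $x_i$ would take if $z$ stayed at the anchor throughout the block. Both $y_{j,i}$ and $y_{j+1,i}$ are known when the tier-$j$ block begins. Note that $y_{J,i}=0$.

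**Algorithm 1: TEMPO.** For $i=1,\dots,M$:

1. For each tier $j$ with a block beginning at step $i$, contact its next $2^jn_j$ users, $n_j$ for each step $i'$ of the block. Take them in order of latency, in synchronous rounds of $m$ users, with at most one smaller round.
2. If $j<J$, a user assigned to $i'$ privatizes $\nabla f(y_{j,i'};\mathcal D_k)-\nabla f(y_{j+1,i'};\mathcal D_k)$ with $b=\|y_{j,i'}-y_{j+1,i'}\|$. If $j=J$, it privatizes $\nabla f(0;\mathcal D_k)$ with $b=1$.
3. Average the estimates assigned to step $i$ within each tier. Let $g_i$ be the sum of these averages.
4. Compute, by a single projection,

$$z_i=\arg\min_{z\in\mathbb B}\ \frac i6\langle g_i,z\rangle+\frac12\sum_{j=0}^J2^{-j}\|z-u_{j,i}\|^2.\tag{5}$$

Return $x_M$.

### C. Risk and Latency Analysis

**Theorem 1.** *Let $K\ge N$. For every admissible loss and every $P$, TEMPO is $\epsilon$-LDP, finishes by time $T(\alpha)\log_2(1/\alpha)$, and has excess risk at most $200\,\alpha\log_2(1/\alpha)$.*

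*Proof.* See Appendix A. ∎

### D. Special Case: Power-Law Latencies

Let $m=K\ge N$ and let $\tau_k$ be proportional to $k^\beta$ for a fixed $\beta\ge0$. Then (2) gives

$$T(\alpha)\asymp\tau_{\lceil N\rceil}\,\alpha^{-(1-3\beta)_+/2}.$$

For comparison, the standard accelerated method divides order $N$ users equally among order $\alpha^{-1/2}$ rounds. Even when users are grouped by latency, it takes time of order $\tau_{\lceil N\rceil}\alpha^{-1/2}$. TEMPO is polynomially faster for every $\beta>0$. For $\beta\ge1/3$, it needs only logarithmically more time than hearing once from $N$ users.

### E. Discussion

Like PAUSE, TEMPO groups users of similar latency. It differs in what it asks of them. Fast users report small corrections, and by (3) the privacy noise shrinks with the size of the correction. This lets a tier that is contacted twice as often be eight times smaller.

Theorem 1 uses $\tau_k$ only as an upper bound on the delay of user $k$, while the converse uses it only as a lower bound. Both therefore extend, up to constants, to data-independent random delays that stay within constant factors of $\tau_k$.

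## IV. Optimality in High Dimension

### A. Hard Instance

Fix a deadline $t$ and a large integer $R$. Call user $k$ *fast* if $\tau_k\le3t/R$, and *slow* otherwise. Let $n$ be the number of fast users. Set

$$\gamma=R^{-2},\quad\eta=R^{-10},\quad\ell=\lceil\log_2(1/\eta)\rceil,\quad D=\lfloor d/(\ell+1)\rfloor,$$

$$h=\frac1{(\ell+1)\sqrt{200(R+1)}},\quad L=\lceil e^{\gamma^4D/300}\rceil,\quad\theta=\min\Big\{1,\sqrt{\frac{10^{-7}DR}{\epsilon^2n}}\Big\}.$$

Write $x=(x^0,\dots,x^\ell)$ with $x^j\in\mathbb R^D$, ignoring any remaining coordinates. Let $\mathbb S$ be the unit sphere of $\mathbb R^D$, and let $\psi(s)=(|s|-\gamma)_+^2$. There are three kinds of datasets.

- The *empty* dataset $\bot$ has loss $0$.
- A *matrix* dataset $(j,G)$ has loss $\frac1{20}\|x^{j-1}-G^\top x^j\|^2$ if $\|G\|\le3$, and $0$ otherwise.
- A *table* dataset consists of $b_0\in\mathbb S$ and a list of $L$ rows $(a,b)\in\mathbb S\times\mathbb S$. It is *valid* if any two rows, viewed in $\mathbb R^{2D}$, have inner product at most $\gamma^2/4$ in absolute value. An invalid table has loss $0$. A valid one has loss

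$$\frac1{20}\Big[\psi\big(h-\langle b_0,x^0\rangle\big)+\sum_{(a,b)}\psi\big(\langle a,x^\ell\rangle-\langle b,x^0\rangle\big)\Big].$$

The distribution $P$ depends on independent *secrets*. These are $D\times D$ matrices $G_1,\dots,G_\ell$ with i.i.d. $\mathcal N(0,1/D)$ entries, and uniform vectors $b_0,\dots,b_R\in\mathbb S$. Define

$$w_{i,j}=G_j\cdots G_1b_i,\qquad a_i=\frac{w_{i-1,\ell}}{\|w_{i-1,\ell}\|},\qquad\rho_i=(a_i,b_i),$$

where $w_{i,0}=b_i$.

Each user draws a uniform *type* in $\{0,\dots,\ell\}$. With probability $1-\theta$ it receives $\bot$. Otherwise, a user of type $j\ge1$ receives $(j,G_j)$. A user of type $0$ receives $b_0$ and a table containing $\rho_1,\dots,\rho_R$ and $L-R$ fresh uniform *decoy* rows, in uniformly random order.

Intuitively, a good model must correlate with $b_R$. The vector $b_{i+1}$ is hidden among decoys until its key $a_{i+1}$ is partly known. Learning that key requires passing $b_i$ through all $\ell$ matrices.

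### B. Theoretical Analysis

**Theorem 2.** *There are absolute constants $c>0$ and $R_0\in\mathbb N$ with the following property. Let $R\ge R_0$ be an integer with $d^2\ge KR^{100}$, and let $n=|\{k:\tau_k\le3t/R\}|$. The loss above is admissible, and every $\epsilon$-LDP protocol finishing by time $t$ has, for some $P$, excess risk at least*

$$\frac c{\log^5R}\min\Big\{\frac1{R^2},\ \frac1{R^{3/2}}\sqrt{\frac d{\epsilon^2n}}\Big\}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Suppose $d^2\ge K\alpha^{-50}$ and $t<c\,T(\alpha)$, where $c>0$ is a sufficiently small absolute constant. There is an admissible loss for which every $\epsilon$-LDP protocol finishing by time $t$ has, for some $P$, excess risk at least $c\,\alpha/\log^5(1/\alpha)$.*

*Proof.* See Appendix C. ∎

**Summary:** When $d^2\ge K\alpha^{-50}$, Theorems 1 and 3 identify (2) as the optimal training time, up to polylogarithmic factors in time and risk. This holds for every latency profile and every cap $m$. In this regime, budget splitting, adaptive selection, asynchrony and long messages improve the worst case by at most such factors. The dimension condition is compatible with $K\ge N$ once $d\ge2\epsilon^{-2}\alpha^{-52}$. We have not optimized its exponent.

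## V. Conclusion

For smooth convex FL with i.i.d. users, known latencies and $\epsilon\le1$, a cube-root law describes the trade-off among privacy, latency and accuracy in high dimension, up to logarithmic factors. A one-bit scheme attains it in every dimension. Our converse needs substantially fewer than $d^2$ users, since more users could learn the secret matrices outright. Larger populations, nonsmooth losses, large $\epsilon$ and data correlated with latency are not settled here.

## Appendix

### A. Proof of Theorem 1

**Privacy and latency.** Each user sends at most one $\epsilon$-LDP bit. Tiers $0,\dots,j$ together contain

$$K_j\le\tfrac87Mn_j\le\frac{207\,dM^4}{\epsilon^2R_j^3}\le\frac N{R_j^3}$$

users. Within tier $j$, every full round except the last takes at most the average latency of the next full round. There are at most $R_j+1$ other rounds. Hence tier $j$ takes time at most

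$$2R_j\tau_{K_j}+\frac1m\sum_{k\in\text{tier }j}\tau_k.$$

Since $1\le R_j\le\alpha^{-1/2}$ and $2(J+1)\le\log_2(1/\alpha)$, summing over the tiers proves the time bound.

**Risk.** Let $x^\star$ minimize $F$, and put

$$y_i=y_{0,i},\qquad e_i=g_i-\nabla F(y_i),\qquad V_j=2^{-j}\sum_{i=1}^M\|z_i-u_{j,i}\|^2.$$

As $u_{0,i}=z_{i-1}$, we have $x_i-y_i=(i/A_i)(z_i-z_{i-1})$. Smoothness at $y_i$, convexity and $i^2\le2A_i$ give

$$A_iF(x_i)\le A_{i-1}F(x_{i-1})+iF(x^\star)+i\langle\nabla F(y_i),z_i-x^\star\rangle+\|z_i-z_{i-1}\|^2.\tag{A.1}$$

Optimality in (5) gives

$$i\langle g_i,z_i-x^\star\rangle\le3\sum_j2^{-j}\big(\|u_{j,i}-x^\star\|^2-\|z_i-x^\star\|^2-\|z_i-u_{j,i}\|^2\big).$$

By Jensen's inequality, the average of $\|z_i-x^\star\|^2$ over a tier-$j$ block is at least the squared distance from the next anchor to $x^\star$. Each tier therefore telescopes:

$$\sum_ii\langle g_i,z_i-x^\star\rangle\le3(J+1)-3\sum_jV_j.\tag{A.2}$$

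Let $\mathcal F_i$ be generated by the data, directions and coins of the users assigned to steps at most $i$. Replies that arrive early are not used before their assigned step. Thus $z_{i-1}$ and all $y_{j,i}$ are $\mathcal F_{i-1}$-measurable, and the users of step $i$ are independent of $\mathcal F_{i-1}$. The means of the tier averages sum to $\nabla F(y_i)$. By (3), $\mathbb E[e_i|\mathcal F_{i-1}]=0$ and

$$\mathbb E\|e_i\|^2\le\frac1{18}\Big(8^{-J}+\sum_{j<J}8^{-j}\,\mathbb E\|y_{j,i}-y_{j+1,i}\|^2\Big).$$

By (4), $x_i-y_{j,i}=A_i^{-1}\sum_{r=s+1}^ir(z_r-u_{j,r})$. Cauchy–Schwarz within each block yields

$$\sum_ii^2\|x_i-y_{j,i}\|^2\le4\cdot8^jV_j.$$

Consequently $\sum_ii^2\|y_{j,i}-y_{j+1,i}\|^2\le8^j(8V_j+64V_{j+1})$. Since $\sum_ii^2\le8^J$,

$$\frac14\sum_ii^2\,\mathbb E\|e_i\|^2\le\frac1{72}+\sum_j\mathbb EV_j.\tag{A.3}$$

Finally, $\mathbb E\langle e_i,z_{i-1}-x^\star\rangle=0$, so

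$$-i\,\mathbb E\langle e_i,z_i-x^\star\rangle\le\tfrac14i^2\,\mathbb E\|e_i\|^2+\mathbb E\|z_i-z_{i-1}\|^2.$$

Sum (A.1) and apply this inequality, (A.2) and (A.3). Every $V_j$ ends up with a nonpositive coefficient, leaving

$$A_M\big(\mathbb EF(x_M)-F(x^\star)\big)\le3(J+1)+\tfrac1{72}.$$

The risk bound follows from $A_M\ge1/(128\alpha)$. ∎

### B. Proof of Theorem 2

All inequalities below hold for sufficiently large $R$. The terms $o(1)$ vanish as $R\to\infty$, uniformly in the other parameters. The hypothesis implies

$$D\ge R^{49}\sqrt K.\tag{B.1}$$

We use three standard facts.

**(F1)** For uniform $u\in\mathbb S$ and $\|v\|\le1$, we have $\mathbb P(|\langle u,v\rangle|>s)\le2e^{-Ds^2/2}$ and $\mathbb Ee^{D\langle u,v\rangle^2/4}\le\sqrt2$. Also $\mathbb P(\|G_j\|>3)\le e^{-D/2}$.

**(F2)** For probability measures $\mu,\nu$, we have $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g$. In particular,

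$$\mathrm{KL}(X\|\mathcal N(0,\mathrm{Id}/D))\ge\frac D2\|\mathbb EX\|^2,\qquad\mu(A)\le\frac{\mathrm{KL}(\mu\|\nu)+1}{\log(1/\nu(A))}.$$

**(F3)** (Entropic Brascamp–Lieb inequality [24]; see also [25, Sec. 3.4].) Let $Z$ be a centered isotropic Gaussian vector. If orthogonal projections $\Pi_s$ and weights $c_s\ge0$ satisfy $\sum_sc_s\Pi_s=\mathrm{Id}$, then every random vector $X$ satisfies $\sum_sc_s\mathrm{KL}(\Pi_sX\|\Pi_sZ)\le\mathrm{KL}(X\|Z)$.

#### 1) Geometry of the instance

Matrix losses are admissible because the map $x\mapsto x^{j-1}-G^\top x^j$ has squared norm at most $10$.

For a valid table and $x\in\mathbb B$, suppose that $s$ rows satisfy $|\langle a,x^\ell\rangle-\langle b,x^0\rangle|\ge\gamma$. Their Gram matrix has norm at least $s\gamma^2$ and at most $2+s\gamma^2/4$, hence at most $3$. The gradient of the loss is therefore $0.4$-Lipschitz along every segment in $\mathbb B$. Its norm at $0$ is at most $0.1$, so table losses are admissible too.

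Define $x_*$ by $x_*^\ell=h\sum_{i=0}^Rw_{i,\ell}$ and $x_*^{j-1}=G_j^\top x_*^j$. Put $\xi=R^{-5}$. Let $\mathcal G$ be the event that $\|x_*\|\le1$, all $\|G_j\|\le3$, and

$$|\langle w_{i,j},w_{i',j}\rangle-\mathbf 1(i=i')|\le\xi\quad\text{for all }i,i',j.\tag{B.2}$$

**Lemma B.1.** *We have $\mathbb P(\mathcal G)\ge0.98$. On $\mathcal G$, every $x\in\mathbb B$ with $\langle b_R,x^0\rangle\le h/4$ satisfies $F(x)-\min_{\mathbb B}F\ge c\,\theta/(R^2\ell^4)$.*

*Proof.* The inner products in (B.2) are martingales in $j$, with initial variance at most $1/D$. Since $\mathbb E\|w_{i,j}\|^4=(1+2/D)^j\le2$, each increment has variance at most $4/D$. By Chebyshev's inequality and (B.1), (B.2) fails with probability $o(1)$.

Next, let $B_s$ be a product of $s$ of the matrices, and set

$$\mu_s=D^{-1}\mathbb E\operatorname{tr}\big[(B_s^\top B_s)^2\big],\qquad\mu_s'=D^{-2}\mathbb E\big[(\operatorname{tr}B_s^\top B_s)^2\big].$$

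We have $\mu_0=\mu_0'=1$, and Gaussian fourth moments give

$$\mu_s=(1+1/D)\mu_{s-1}+\mu'_{s-1},\qquad\mu'_s=\mu'_{s-1}+2\mu_{s-1}/D^2.$$

By induction, $\mu_s\le2(s+1)$ and $\mu_s'\le3/2$ for $s\le\ell$. Hence $\mathbb E\|x_*\|^2=h^2(R+1)\sum_{s=0}^\ell\mu_s\le0.01$. Together with (F1), this proves the first claim.

Assume $\mathcal G$. Distinct planted rows have inner products at most $3\xi\le\gamma^2/4$ in absolute value. By (F1), a table is invalid with probability at most $4L^2e^{-\gamma^4D/128}\le1/2$.

For $x\in\mathbb B$, define

$$\nu_{i,j}=\langle w_{i,j},x^j\rangle,\quad r_j=x^{j-1}-G_j^\top x^j,\quad s_0=h-\nu_{0,0},\quad s_i=\langle a_i,x^\ell\rangle-\langle b_i,x^0\rangle.$$

Then $\nu_{i,j-1}-\nu_{i,j}=\langle w_{i,j-1},r_j\rangle$ and $|s_i-(\nu_{i-1,\ell}-\nu_{i,0})|\le\xi$. Also $\|\sum_{i<R}w_{i,j}\|^2\le2R$. Telescoping gives

$$h-\nu_{R,0}\le\sqrt{2R}\sum_{j=1}^\ell\|r_j\|+\sum_{i=0}^R\sqrt{\psi(s_i)}+(R+1)(\gamma+\xi).$$

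The last term is at most $h/4$. If $\nu_{R,0}\le h/4$, Cauchy–Schwarz gives $\sum_j\|r_j\|^2+\sum_i\psi(s_i)\ge h^2/(16R\ell)$. Thus

$$F(x)\ge\frac\theta{20(\ell+1)}\cdot\frac{h^2}{32R\ell}.$$

At $x_*$, every $r_j$ vanishes and $|\nu_{i,j}-h|\le(R+1)\xi$, so every $|s_i|\le\gamma$. Only decoys contribute, and (F1) gives

$$F(x_*)\le\frac\theta{20(\ell+1)}\cdot8Le^{-\gamma^2D/8}.$$

This is less than half the preceding lower bound. ∎

It remains to show that $\mathcal G$ and $\langle b_R,\hat x^0\rangle\le h/4$ hold together with probability at least $1/2$. We prove this for each fixed seed and each fixed assignment of types.

#### 2) Ordering the replies

Divide $[0,t)$ into $\lfloor R/2\rfloor$ equal *slots*, followed by as many empty slots as needed. A slow user cannot reply within the slot in which it was asked.

List the request–reply pairs by the slot of the request. Within a slot, list first the fast users' pairs, in order of request time. Then list those of slow type-$0$ users, and then those of the other slow users. Every prefix of this list is closed and determines the next request. The list has bounded length because $\tau_1>0$.

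For a user $k$ of type $j\ge1$, put

$$\bar q_k(\pi)=(1-\theta)q_k(\pi|\bot)+\theta q_k(\pi|(j,G_j)),\qquad\Lambda_k(\pi)=\frac{\bar q_k(\pi)}{q_k(\pi|\bot)}.$$

For a user of type $0$ and $0\le i\le R$, put

$$\bar q_k^{\,i}(\pi)=(1-\theta)q_k(\pi|\bot)+\theta\,\mathbb E\,q_k(\pi|\mathcal T_i).$$

Here $\mathcal T_i$ consists of $b_0$ and a randomly ordered table containing $\rho_1,\dots,\rho_i$ and $L-i$ decoys. The expectation is over the decoys and the order.

Given the secrets, a reply extending $\pi$ to $\pi'$ has probability $\bar q_k(\pi')/\bar q_k(\pi)$ for types $j\ge1$. For type $0$, it has probability $\bar q_k^{\,R}(\pi')/\bar q_k^{\,R}(\pi)$.

**Lemma B.2.** *In any execution in which user $k$ replies according to $\bar q_k$, the final value of $\Lambda_k$ satisfies $\mathbb E\log\Lambda_k\le9\theta^2\epsilon^2\,\mathbb P(k\text{ is contacted})$.*

*Proof.* By (1), $e^{-1}\le\Lambda_k\le e$ and $|\Lambda_k-1|\le(e-1)\theta\epsilon$. If $k$ is never contacted, then $\Lambda_k=1$. Given the secrets, $1/\Lambda_k$ is a martingale with mean one. Therefore

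$$\mathbb E\log\Lambda_k=\mathbb E\big[\log\Lambda_k+\Lambda_k^{-1}-1\big]\le\mathbb E\frac{(\Lambda_k-1)^2}{\Lambda_k},$$

and $e(e-1)^2<9$. ∎

#### 3) An ideal execution

We define a modified execution in which the rows $\rho_i$ are planted one at a time. An observer follows it. The observer's *view* contains the transcript so far and some extra information that the protocol does not receive.

The view includes orthogonal projectors $P_1,\dots,P_\ell$, initially zero, and it determines each $G_jP_j$. To *pin* a subspace $S\subseteq\ker P_j$ means to reveal $G_j$ on $S$ and add $S$ to the range of $P_j$.

For $S\subseteq\ker P_j$, let $\Delta_j(S)$ be the relative entropy of the conditional law of $G_j|_S$, given the view, with respect to the Gaussian prior on $S$. With $p=R^{20}$, define

$$\kappa_j=\sup_{S\subseteq\ker P_j,\ \dim S\le p}\Delta_j(S),\qquad\Phi_j=\mathbb E\Big[\Delta_j(\ker P_j)+\frac{\eta D}p\operatorname{rank}P_j\Big].$$

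Relative entropy is lower semicontinuous, so the supremum can be taken over a countable dense family. In particular, near-maximizers can be chosen measurably.

The chain rule gives two identities.

- **(E1)** Adding a variable $Z$ to the view increases $\Phi_j$ by $I(G_j;Z\mid\text{view})$.
- **(E2)** Pinning a subspace $S$ determined by the view changes $\Phi_j$ by $\mathbb E[(\eta D/p)\dim S-\Delta_j(S)]$.

A *hint for $j$* consists of a standard Borel random variable, generated from the view and $G_j$ by a Markov kernel, and a new projector $P_j$. The enlarged view must determine the new $P_j$ and $G_jP_j$. The *cost* of the hint is the resulting value of $\Phi_j$.

The ideal execution has phases $i=0,\dots,R-1$. In phase $i$, type-$0$ users reply according to $\bar q_k^{\,i}$, and all other users according to $\bar q_k$. The phase has five steps.

- **S1.** For each $j$, choose a hint whose cost is at most the current $\Phi_j$ and within $1$ of the infimum over all hints. Reveal these hints, generated with independent randomness.
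- **S2.** Reveal $b_i$.
- **S3.** While $\max_j\kappa_j\le D/2000$ and the current slot has fast replies left, reveal the next one. The end of this step is the *checkpoint*. The phase is *interrupted* if $\max_j\kappa_j>D/2000$ at the checkpoint.
- **S4.** If the phase is not interrupted, reveal the slow replies of the slot and move to the next slot.
- **S5.** For $j=1,\dots,\ell$ in order, pin the span of $(\mathrm{Id}-P_j)w_{i,j-1}$. This reveals $w_{i,j}$, and finally $a_{i+1}$.

After these phases, any remaining replies follow the real law. The definition is inductive, since each step refers only to the ideal law up to that step.

Throughout the $R$ phases, the matrices $G_j$ are conditionally independent given the view. Each unrevealed $b_i$ is uniform and independent of the view and the matrices. Indeed, given the earlier view, each revealed item is either some $b_i$, is generated from a single $G_j$, or involves no unrevealed secret. Type-$0$ replies are of the last kind, because $b_0,\rho_1,\dots,\rho_i$ are already in the view.

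**Lemma B.3.** *In the ideal execution:*

(a) *In each phase, $\max_j\kappa_j\le D/32$ at the checkpoint, except with probability $O(\ell\eta)$.*

(b) *All replies are revealed within the $R$ phases with probability at least $0.99$.*

(c) *After S1 of each phase, $\sum_j\mathbb E\operatorname{rank}P_j\le DR^{-47}$.*

*Proof.* A reply of a type-$j$ user $k$, with $j\ge1$, affects only $\Phi_j$. Its conditional mutual information with $G_j$ is at most its expected divergence from the reply law under $\bot$. That divergence is the expected increment of $\log\Lambda_k$, and it is nonnegative.

Let $I_{i,j}$ be the increase of $\Phi_j$ during S3 of phase $i$. By (E1) and Lemma B.2,

$$\sum_{i,j}I_{i,j}\le9\theta^2\epsilon^2n\le9\cdot10^{-7}DR.\tag{B.3}$$

Likewise, all replies together increase $\sum_j\Phi_j$ by at most $9K$. Steps S1 and S2 do not increase it, and each S5 adds at most $\ell\eta D/p$. Hence

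$$\sum_j\mathbb E\operatorname{rank}P_j\le\frac{9Kp}{\eta D}+R\ell,$$

which gives (c) by (B.1).

We next claim that at the checkpoint of phase $i$,

$$\mathbb E\kappa_j\le I_{i,j}+\eta D+2.\tag{B.4}$$

Consider a competing hint for S1. It reveals everything that the observer learns from the start of S1 until the checkpoint. It then pins a subspace $S$ with $\dim S\le p$ and $\Delta_j(S)\ge\kappa_j-1$. This is a legitimate hint, because these variables have a conditional law given $G_j$ and the view before S1.

By (E1) and (E2), its cost exceeds that of the chosen hint by at most $I_{i,j}+\eta D-\mathbb E\kappa_j+1$. The chosen hint is within $1$ of optimal, so this quantity is at least $-1$. This proves (B.4). The same argument, stopped after S2, gives $\mathbb E\kappa_j\le\eta D+2$ at that moment.

By Markov's inequality, (B.3) and (B.4), the expected number of interrupted phases is at most

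$$\frac{2000}D\big(9\cdot10^{-7}DR+R\ell(\eta D+2)\big)\le\frac R{400}.$$

So with probability at least $0.99$, at least $R/2$ phases complete a slot. This proves (b).

For (a), Markov's inequality gives $\max_j\kappa_j\le D/2000$ after S2, except with probability $O(\ell\eta)$. In that case only the last reply of S3 can cross the threshold. Since $\Lambda_k\in[e^{-1},e]$, one reply multiplies the posterior density by at most $e^4$. For densities $g'\le e^4g$ with respect to a probability measure,

$$\int g'\log g'\le4+e^4\int g(\log g)_+\le4+e^4\Big(\int g\log g+1\Big).$$

Applying this on every subspace gives $\kappa_j\le4+e^4(D/2000+1)\le D/32$. ∎

#### 4) The cascade hides the next key

Fix a view and put $\zeta=\sqrt\eta/10$. Call $v\in\mathbb S$ *$j$-good* if $\|P_jv\|\le\zeta$ and $\|G_jP_jv\|\le3\zeta$. This property is determined by the view.

Given $v_0\in\mathbb S$, define $v_j=G_jv_{j-1}/\|G_jv_{j-1}\|$ if $v_{j-1}$ is $j$-good. Otherwise let $v_j$ be a fresh uniform vector.

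**Lemma B.4.** *If $v_0$ is determined by the view and $\max_j\kappa_j\le D/32$, then the conditional law of $v_\ell$ has relative entropy at most $\eta D$ with respect to the uniform law on $\mathbb S$.*

*Proof.* All laws in this proof are conditional on the view. Let $H_j$ be the relative entropy of $v_j$ with respect to the uniform law, and let $\lambda_j=\|\mathbb Ev_jv_j^\top\|$. Then $\lambda_0=1$, and (F1) and (F2) give

$$\lambda_j\le(4H_j+2)/D.\tag{B.5}$$

Fix a $j$-good $v$, and put $Q=\mathrm{Id}-P_j$, $\tilde v=Qv/\|Qv\|$ and $s=G_jP_jv/\|Qv\|$. The vector $G_jv$ has the direction of $G_j\tilde v+s$. Here $s$ is deterministic and $\|s\|^2\le18\zeta^2$. Write $\Delta_j(\tilde v)$ for the divergence on the span of $\tilde v$. By (F2),

$$\begin{aligned}\mathrm{KL}\big(G_j\tilde v+s\,\|\,\mathcal N(0,\mathrm{Id}/D)\big)&=\Delta_j(\tilde v)+D\langle s,\mathbb EG_j\tilde v\rangle+\tfrac D2\|s\|^2\\&\le2\Delta_j(\tilde v)+18D\zeta^2.\end{aligned}$$

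The vector $v_{j-1}$ is independent of $G_j$. Data processing and convexity therefore give

$$H_j\le2\,\mathbb E\big[\mathbf 1_{\rm good}\,\Delta_j(\tilde v_{j-1})\big]+18D\zeta^2.\tag{B.6}$$

For any collection of at most $p$ unit vectors $u_r\in\ker P_j$, we have

$$\sum_r\Delta_j(u_r)\le\Big\|\sum_ru_ru_r^\top\Big\|\,\kappa_j.\tag{B.7}$$

To see this, let $S$ be their span. Divide $\sum_ru_ru_r^\top$ by its norm, and complete it to the identity on $S$ with further nonnegative rank-one terms. Apply (F3) to $G_j|_S$ with the projections $G\mapsto Guu^\top$, and discard the added terms.

Let $X=\mathbf 1_{\rm good}\,\tilde v_{j-1}\tilde v_{j-1}^\top$. Its Frobenius norm is at most $1$, and $\|\mathbb EX\|\le2\lambda_{j-1}$. The average of $p$ independent copies of $X$ thus has expected operator norm at most $2\lambda_{j-1}+p^{-1/2}$. Apply (B.7) to these copies and use $p^{-1/2}=\eta$ to obtain

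$$\mathbb E\big[\mathbf 1_{\rm good}\,\Delta_j(\tilde v_{j-1})\big]\le\frac D{32}(2\lambda_{j-1}+\eta).$$

Now (B.6) gives $H_j\le D\lambda_{j-1}/8+\eta D/4$. Hence $H_1\le D/8+\eta D/4$, and by (B.5),

$$H_j\le\tfrac12H_{j-1}+\tfrac14+\tfrac14\eta D\qquad(j\ge2).$$

It follows that $H_\ell\le2^{-\ell}D/4+1/2+\eta D/2\le\eta D$. ∎

#### 5) From the ideal execution to the real one

Consider the moment in phase $i$ at which its type-$0$ replies are complete. This is the checkpoint if the phase is interrupted. Otherwise it is just after the slow type-$0$ replies. Let $\pi_i$ be the transcript at that moment. The conditional law of the matrices is the same as at the checkpoint.

For a type-$0$ user $k$, define

$$\Gamma_{k,i}(\rho)=\bar q_k^{\,i+1}(\pi_i)\big/\bar q_k^{\,i}(\pi_i),$$

with an arbitrary row $\rho$ in place of $\rho_{i+1}$. Let $\mathcal B_i$ be the set of rows $\rho$ for which $\Gamma_{k,i}(\rho)<1-1/(100KR)$ for some such $k$. The view at that moment determines $\mathcal B_i$.

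**Lemma B.5.** *In the ideal execution, the probability that $\mathcal G$ holds and $\rho_{i+1}\in\mathcal B_i$ for some $i<R$ is $o(1)$.*

*Proof.* In the definition of $\bar q_k^{\,i}(\pi_i)$, average over the order but leave the $L-i$ decoys as variables. Divide the result by its mean. This gives a symmetric function $\varphi$ of independent uniform rows, with $\operatorname{Var}\varphi\le(e-1)^2<3$ by (1).

The conditional expectation of $\varphi$ given one row $\rho$ is $\Gamma_{k,i}(\rho)$. The centered conditional expectations for different rows are orthogonal projections of $\varphi$ onto mutually orthogonal spaces. Hence $\operatorname{Var}\Gamma_{k,i}\le3/(L-R)$ under the uniform law. By Chebyshev's inequality, the uniform measure of $\mathcal B_i$ is at most

$$\frac{3K(100KR)^2}{L-R}\le L^{-1/2}.$$

The last inequality holds because (B.1) gives $K\le D^2$ and $\log L\ge D^{0.8}/300$.

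Apply Lemma B.4 at this moment with $v_0=b_i$. The vector $b_{i+1}$ is still independent and uniform. Whenever $\max_j\kappa_j\le D/32$, (F2) gives

$$\mathbb P\big((v_\ell,b_{i+1})\in\mathcal B_i\mid\text{view}\big)\le\frac{2(\eta D+1)}{\log L}=O(R^{-2}).$$

It remains to compare $v_\ell$ with $a_{i+1}$. They coincide if every $w_{i,j-1}/\|w_{i,j-1}\|$ is $j$-good. On $\mathcal G$, this can fail only if $\|P_jw_{i,j-1}\|^2>\zeta^2/2$ for some $j$.

The projectors were fixed in S1, so $b_i$ is independent of the projectors and matrices together. When all $\|G_j\|\le3$, averaging over $b_i$ bounds the mean of $\|P_jw_{i,j-1}\|^2$ by $9^\ell\operatorname{rank}(P_j)/D$. Since $9^\ell\le9R^{32}$, Lemma B.3(c) gives

$$\mathbb P(\mathcal G,\ v_\ell\ne a_{i+1})\le\frac2{\zeta^2}\cdot9R^{32}\cdot R^{-47}=O(R^{-5}).$$

Add the failure probability in Lemma B.3(a) and sum over the $R$ phases. ∎

If all replies are revealed within the $R$ phases, then $\hat x$ is determined by the view at the end of these phases. That view is independent of $b_R$. By (F1), the probability that this happens and $\langle b_R,\hat x^0\rangle>h/4$ is $o(1)$. Lemmas B.1, B.3(b) and B.5 now show that

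$$\mathcal E=\mathcal G\cap\{\langle b_R,\hat x^0\rangle\le h/4\}\cap\{\rho_{i+1}\notin\mathcal B_i\text{ for all }i<R\}$$

has ideal probability at least $0.9$.

Fix the secrets and the auxiliary randomness that generates the hints. The phase boundaries are then functions of the transcript. For a complete transcript $\pi$, put $\pi_R=\pi$ and let $\pi_{-1}$ be empty. A type-$0$ user contributes

$$\prod_{i=0}^R\frac{\bar q_k^{\,i}(\pi_i)}{\bar q_k^{\,i}(\pi_{i-1})}$$

to the ideal probability of $\pi$, and $\bar q_k^{\,R}(\pi)$ to its real probability. Other users contribute equally to both. On $\mathcal E$, therefore,

$$\frac{\mathbb P_{\rm real}(\pi)}{\mathbb P_{\rm ideal}(\pi)}=\prod_{k\text{ of type }0}\ \prod_{i<R}\Gamma_{k,i}(\rho_{i+1})\ge\Big(1-\frac1{100KR}\Big)^{KR}\ge0.99.$$

Thus $\mathcal G$ and $\langle b_R,\hat x^0\rangle\le h/4$ hold together with real probability at least $1/2$. By Lemma B.1, the excess risk averaged over the secrets is at least $c\,\theta/(R^2\ell^4)$. Some value of the secrets, and hence some $P$, attains this bound. Substituting $\theta$, $D\ge d/(4\ell)$ and $\ell=O(\log R)$ proves Theorem 2. ∎

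### C. Proof of Theorem 3

We first show that a protocol which always contacts fewer than $N$ users has excess risk at least $\alpha/18$ for some linear loss distribution. This is the known sample bound [5], [6]. We include a proof that covers adaptive selection.

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Give each user the loss $-\langle v,x\rangle$ with probability $\theta=\alpha/9$, and $\bot$ otherwise. Lemma B.2 applies with $v$ in place of $(j,G_j)$. For every seed, it gives

$$I(v;\text{transcript})\le\sum_k\mathbb E\log\Lambda_k\le9\theta^2\epsilon^2N=d/9.$$

For fixed $x\in\mathbb B$, we have $\mathbb Ee^{\lambda\langle v,x\rangle}\le e^{\lambda^2/(2d)}$. Hence (F2) yields $\mathbb E\langle v,\hat x\rangle\le\sqrt{2/9}<1/2$. The excess risk, averaged over $v$, is at least $\theta/2=\alpha/18$.

Now let $t<T(\alpha)/(12R_0)$. One of the two terms of (2) exceeds $6R_0t$.

Suppose it is the second. Then $mt<\sum_{k\le\lceil N\rceil}\tau_k$. The total busy time of all users is at most $mt$, so fewer than $N$ users are contacted, and the sample bound applies. This case includes $K<N$.

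Otherwise, some $r\in[1,\alpha^{-1/2}]$ satisfies $6R_0t<r\,\tau_{\lceil N/r^3\rceil}$. If $r<R_0$, then $t<\tau_{\lceil N\rceil}$, and again fewer than $N$ users are contacted.

If $r\ge R_0$, take $R=\lfloor r\rfloor$. Then $3t/R<\tau_{\lceil N/r^3\rceil}$, so $n<N/R^3$. Moreover, $KR^{100}\le K\alpha^{-50}\le d^2$. Theorem 2 applies, and both terms in its minimum are at least $\alpha$. Since $\log R\le\log(1/\alpha)$, the proof is complete. ∎

## References

[1] O. Peleg, N. Lang, D. Ben Ami, S. Rini, N. Shlezinger, and K. Cohen, "PAUSE: Low-latency and privacy-aware active user selection for federated learning," arXiv:2503.13173, 2025.

[2] W. Xia, T. Q. S. Quek, K. Guo, W. Wen, H. H. Yang, and H. Zhu, "Multi-armed bandit-based client scheduling for federated learning," *IEEE Trans. Wireless Commun.*, 2020.

[3] H. Vardhan, X. Yu, T. Rosing, and A. Mazumdar, "Client selection in federated learning with data heterogeneity and network latencies," arXiv:2504.01921, 2025.

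[4] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[5] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," in *FOCS*, 2013.

[6] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[7] A. Smith, A. Thakurta, and J. Upadhyay, "Is interaction necessary for distributed private learning?" in *IEEE Symp. Security and Privacy*, 2017.

[8] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *STOC*, 2020.

[9] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019.

[10] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

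[11] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *ICLR*, 2023.

[12] T. Murata and T. Suzuki, "DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning," in *ICML*, 2023.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[14] K. Ishikawa, "On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent," arXiv:2310.02402, 2023.

[15] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[16] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[17] Y. Carmon *et al.*, "Acceleration with a ball optimization oracle," in *NeurIPS*, 2020.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

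[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[20] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *NeurIPS*, 2016.

[21] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[22] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[23] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

[24] E. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, pp. 373–405, 2009.

[25] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013, arXiv:1006.3028.
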